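# Constant-time computation using active self-assembly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast algorithms in the nubot model of active self-assembly take at least logarithmic time, because they wait for each of $n$ monomers to act. We ask whether a decision about an $n$-bit input can be reached sooner. We use the model without agitation, stop the clock when the answer appears, and require that the answer is never wrong. Let $\varepsilon(x)\le 1/2$ be the largest rate at which bits of the input $x$ can be erased at random so that, with probability at least $1/2$, the remaining bits still determine the answer. We show that every rule set needs time $\Omega(\log (1/\varepsilon(x)))-O(1)$. We prove a matching upper bound, with any fixed success probability below 1, whenever a real-time cellular automaton can tell which answer, if any, a partly erased word determines.

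In this sense nubots decide in constant time whether the input length is prime, and they decide majority and every regular language in optimal time on each individual input. The least possible worst-case time for a language that depends on all its input bits is $\Theta(\log\log n)$.

## 1 Introduction

We study the speed of computation in the nubot model of Woods, Chen, Goodfriend, Dabby, Winfree and Yin [14], an asynchronous cellular automaton with rigid-body movement. Must a computation on $n$ monomers take time $\log n$?

There are two reasons to think so. A structure that grows by insertion needs logarithmic time to reach length $n$. Also, the slowest of $n$ monomers does nothing at all for logarithmic time, so at any constant time an input line is broken up by long runs of monomers that have not yet woken.

Molecular motors suggest a way around both obstacles. In a gliding assay, an actin filament slides over a surface coated with myosin [8]. The filament does not wait for any particular motor, and its movement is felt along its whole length. We show that a line of nubots can compute in a similar way. Whichever monomers are awake drive the line past a pattern of loose pieces, and rearrange those pieces as they go by. For a large class of problems the only cost that grows with $n$ is the wait until enough of the input has been read.

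### 1.1 Previous work on fast computation with movement

Woods et al. [14] grow a line of length $n$, and synchronize one, in $O(\log n)$ expected time. Chen, Xin and Woods [3] introduced decision problems for nubots. They send a bit along a line in $O(\log n)$ expected time and decide each language in $\mathrm{NC}^i$ in $O(\log^{i+3}n)$ expected time. Chen et al. [2] obtain logarithmic-time synchronization from random agitation. They use the fact that the first of $m$ competing rules fires in time $1/m$, and so do we. We know of no earlier sub-logarithmic algorithm that starts from a bare line, even for sending one bit from end to end.

Several of our ideas have precedents in other models. Becker et al. [1] compute with loose particles that all receive the same movements, and use dominoes to obtain fan-out. Their obstacles and movements are supplied from outside, whereas ours are produced by an assembly that is still unfinished. Evaluating a cellular automaton one diagonal at a time is classical [7], as is domination by product measures [9]. The relation we find between time and sensitivity resembles the one for CREW PRAMs [4, 10, 12].

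### 1.2 Main result

A rule set *answers* a language $L$ if, started on a line of monomers encoding $x$, it produces a verdict with probability 1 and can never produce a wrong one. Let $T_x$ be the time at which the verdict first appears.

A set $E$ of positions is *harmless* for $x$ if the bits of $x$ outside $E$, together with $n=|x|$, determine whether $x\in L$. A *$p$-random set* contains each position independently with probability $p$. Define

$$\varepsilon_L(x)=\max\{p\le \tfrac12:\ \text{a $p$-random set is harmless with probability}\ge\tfrac12\},\qquad \tau_L(x)=\log_2\frac1{\varepsilon_L(x)} .$$

Then $1\le\tau_L(x)\le\log_2 2n$.

A *certifier* for $L$ is a real-time cellular automaton $A$ that reads a partly erased word and either gives a verdict valid for every completion or abstains. It has its own measure $\tau_A\ge\tau_L$. The certifier is *complete* if it abstains only when it must, and then $\tau_A=\tau_L$. Section 2.2 has the formal definitions.

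**Theorem 1.** *Let $L$ have a certifier $A$, and let $\delta>0$. In the nubot model without agitation, there are a finite rule set that answers $L$ and a constant $C$ such that, for every input $x$,*
$$\Pr[T_x\le C\,\tau_A(x)]\ge 1-\delta .$$

**Theorem 2.** *For every language $L$ and every finite rule set that answers it, there is $c>0$ such that $\Pr[T_x\le t]<1/2$ whenever $t<c\,(\tau_L(x)-1)$.*

So a complete certifier yields a rule set that is optimal, up to constants, on every input. In the next statement, upper bounds are meant as in Theorem 1 and lower bounds as in Theorem 2.

**Corollary 3.**

1. *The set of words of prime length is answered in time $O(1)$.*
2. *Every regular language $L$ has optimal time $\Theta(\tau_L(x))$.*
3. *Majority has optimal time $\Theta(\log(2+n/g))$, where $g-1$ is the distance from the number of ones to $n/2$.*
4. *If $L$ has a complete certifier, its optimal worst-case time is $\Theta(\log(2+s_n))$, where $s_n$ is the sensitivity of $L$ at length $n$.*
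5. *A language needs worst-case time $\Omega(\log\log n)$ at those lengths $n$ where it depends on every bit. Some language that depends on every bit at infinitely many lengths is answered in time $O(\log\log n)$.*

Our setting differs from that of [3] in three ways.

- We do not require the other monomers to disappear when the answer is found. That requirement alone would cost $\Omega(\log n)$ time.
- Theorem 1 bounds the time with probability $1-\delta$, and does not give the same bound in expectation.
- The model defined in [3] has no agitation, but the constructions there tolerate it. Ours relies on unbonded monomers staying where they are until pushed. Theorem 2 holds with or without agitation.

### 1.3 Overview of results and paper structure

Section 2 gives definitions. Section 3 sends a bit along a line in constant expected time, and is a good place to start. Section 4 proves Theorem 2.

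#### 1.3.1 Proof overview of main result: Theorem 1

The input line thickens into a rigid slab, with a pattern of loose dominoes lying on top. If the slab repeats a suitable sequence of movements, the pattern travels along it, and every shaft cut into the slab acts on the pattern as a finite-state machine (Section 5). No state changes are involved in this computation. The movements come from $\Theta(n)$ competing motors, each of which senses the current place in the sequence. The sequence is therefore repeated $\Theta(n)$ times in constant time (Section 6).

The shafts form a pipeline that simulates the certifier. Where shafts are missing, the input is treated as erased (Section 7). After waiting for time $t$, the erased positions lie inside an $e^{-\Omega(t)}$-random set (Section 8). We double $t$ until the certifier gives a verdict (Section 9).

### 1.4 Future work and open questions

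Can a bit cross a line in constant time if every configuration must be rigidly connected? Such a construction would tolerate agitation. Does Theorem 1 hold for expected time? Can real-time certifiers be replaced by linear-time ones? Finally, what replaces $\tau_L$ when wrong answers are allowed with small probability?

## 2 The nubot model and other definitions

We follow [3, 14]. Monomers have states from a finite set and occupy distinct points of $\mathbb Z^2$. Neighbouring points differ by one of

$$\rightarrow\,=(1,0),\qquad \uparrow\,=(0,1),\qquad \nwarrow\,=(-1,1),$$

or by their negatives $\leftarrow,\downarrow,\searrow$. Angles refer to the triangular grid, on which the first three directions point at $0^\circ,60^\circ,120^\circ$. Neighbours share a rigid, flexible or null bond. Our constructions use no flexible bonds.

A rule $(s_1,s_2,b,u)\to(s_1',s_2',b',u')$ acts on two neighbouring sites with contents $s_1,s_2$, bond $b$ and relative position $u$. At most one of $s_1,s_2$ is empty. If $u'=u$, the rule can change states and the bond, and can create or delete monomers.

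Otherwise $u'$ is adjacent to $u$ and the rule is a *movement*. Either monomer may be chosen as the arm, which moves while the other stays still. The arm takes with it the smallest set of monomers that avoids collisions and preserves all other bonds. The rule is blocked if this set contains the other monomer.

Every applicable rule fires at rate 1. As in [14], the two choices of arm count separately.

### 2.1 Nubots and decision problems

The input $x\in\{0,1\}^n$ is a rigidly bonded horizontal line of $n\ge1$ monomers in two states. It occupies columns $1,\dots,n$ of row 0.

**Definition 4.** A finite rule set *answers* $L$ if, for each input $x$, a monomer in state accept or reject appears with probability 1, and in every reachable configuration each such monomer correctly reports whether $x\in L$.

We use two routine programming devices. A monomer's state may have several tracks, on which independent processes run. A finite-state *head* may pass between neighbouring monomers, inspecting and editing the sites and bonds next to it.

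### 2.2 Cellular automata and certifiers

A *real-time cellular automaton* [13] is a deterministic, synchronous, one-dimensional automaton of radius 1. On input $z$ of length $n$, cell 0 permanently holds a boundary symbol, cells $1,\dots,n$ start with $z$, and later cells start with an end symbol $\dashv$. The output is a function of the state of cell 1 after $n$ steps.

**Definition 5.** A *certifier* for $L$ is a real-time cellular automaton $A$ with input alphabet $\{0,1,*\}$ and outputs accept, reject and "?". If it accepts or rejects $z$, this verdict is correct for every way of replacing the stars by bits. It never outputs "?" on a word without stars. It is *complete* if it outputs "?" only when two completions disagree about membership in $L$.

A set $E$ is *$A$-harmless* for $x$ if $A$ gives a verdict whenever a subset of $E$ is replaced by stars. Define $\varepsilon_A$ and $\tau_A$ as in Section 1.2, using $A$-harmless sets.

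### 2.3 Strokes

Our main construction has one large rigid component, the *body*, and two kinds of loose piece. A *bead* is a single monomer. A *domino* is two rigidly bonded monomers side by side in a row. A *stroke* in direction $v$ translates the body by $v$. Pieces in its way are pushed along, and all others stay where they are.

Suppose a bead is alone in a cavity of the body, at position $u$ relative to a body monomer called a *motor*. Suppose also that $u-v$ is an empty neighbour of the motor. The rule

$$(\text{motor},\text{bead},\text{null},u)\to(\text{fired},\text{spent},\text{rigid},u-v)$$

then fires at rate 2. With probability $1/2$ the motor is the arm and the body makes the stroke $v$. Otherwise only the bead moves. In both cases the spent bead is now bonded to the motor, which deletes it.

## 3 Example: sending a bit in constant time

**Lemma 6.** *The left end of a bare line can send a bit to the right end in $O(1)$ expected time, using $O(1)$ states.*

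*Proof.* **Algorithm description.** Adjacent unpaired monomers pair up. The left member of each pair repeats three steps. It creates a rigidly bonded monomer below itself, swings it from relative position $\downarrow$ to $\searrow$, and deletes it. The right end creates a rigidly bonded stop above itself. The left end keeps creating unbonded messengers above itself, each carrying the bit.

**Correctness.** No swing is blocked. Each swing moves the line one step left with probability $1/2$, and the line makes no other movement. Take the first messenger created after the stop. Within $n$ further steps of the line, some messenger touches the stop. It stays in contact from then on, so the stop can read it.

**Time analysis.** While there are fewer than $n/4$ pairs, at least $n/4-1$ pairings are possible. So $n/4$ pairs form in $O(1)$ expected time. Each pair always has an applicable rule, and every third rule it applies is a swing. Hence $n$ steps of the line take $O(n)$ rule applications in expectation, at total rate $\Omega(n)$. The remaining events take $O(1)$ expected time. ∎

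## 4 The time needed to read the input

*Proof of Theorem 2.* Let $U_s$ be the set of input positions whose monomers have not been one of the two participants in any rule by time $s$. A trajectory remains valid if the input bits in $U_s$ are changed. So if a verdict has appeared by time $t$, then $U_t$ is harmless.

Let $f(U,p)$ be the probability that a $p$-random subset of $U$ is not harmless. Put $d_i(U)=f(U,p)-f(U\setminus\{i\},p)\ge0$. Since $f$ is multilinear in the inclusion probabilities,

$$\sum_{i\in U}d_i(U)=p\,\partial_pf(U,p),\qquad d_j(U)\ge(1-p)\,d_j(U\setminus\{i\}).$$

For $p\le1/2$, removing $i$ and $j$ together therefore lowers $f$ by at most $2d_i(U)+2d_j(U)$.

Each monomer takes part in rules at rate at most some constant $\kappa$, and each rule removes at most two positions from $U_s$. So removals lower $f$ at expected rate at most $2\kappa p\,\partial_pf$. Set $p(s)=\frac12e^{-2\kappa(t-s)}$. Then $p'=2\kappa p$, so $f(U_s,p(s))$ is a submartingale on $[0,t]$. It follows that

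$$\Pr[T_x>t]\ \ge\ \Pr[U_t\text{ is not harmless}]\ \ge\ \mathbb E f(U_t,\tfrac12)\ \ge\ f(\{1,\dots,n\},\tfrac12e^{-2\kappa t}).$$

The last term exceeds $1/2$ when $\frac12e^{-2\kappa t}>\varepsilon_L(x)$. This proves the theorem with $c=(\ln 2)/(2\kappa)$. Agitation does not read states, so it would not affect the argument. ∎

## 5 Finite-state machines made of dominoes

In this section we assume that the body makes whatever strokes we ask for.

### 5.1 Rearranging pieces on a line

Consider identical pieces at distinct integer *levels*. The *shove* $(p,v,q)$ does nothing if level $p$ is vacant. Otherwise it drags the piece at $p$ down to $v$ and then up to $q$, pushing any pieces in its way. We require that

- either $v=p$ or $v\le p-5$;
- $q\ge v+5$;
- whenever the shove is used with $p$ vacant, levels $v$ and $v+1$ are also vacant.

**Lemma 7.** *Let $\Sigma=\{-1,-4,\dots,2-3M\}$. For each $S\subseteq\Sigma$, choose a target set of $|S|$ levels. One sequence of shoves takes every $S$ to its target. Its length depends only on $M$.*

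*Proof.* Give each nonempty $B\subseteq\Sigma$ its own interval $[z_B-M,z_B+6]$. These intervals are disjoint and lie at least 5 below $\Sigma$ and all targets. Larger sets get lower intervals. The *home position* of $B$ has one piece at $z_B+5$ and the others at $z_B-1,\dots,z_B-|B|+1$.

We treat the levels $p\in\Sigma$ in increasing order, keeping the following invariant. Before $p$ is treated, the pieces that started below $p$ are in the home position of the set they occupied, and the others have not moved. For each nonempty $B\subseteq\Sigma$ lying below $p$, write $B'=B\cup\{p\}$ and perform

$$(z_B+5,\ z_B+5,\ p+1),\qquad (p+2,\ z_{B'},\ z_{B'}+5),\qquad (p+1,\ z_B,\ z_B+5).$$

These shoves do nothing unless the lower pieces are in the home position of $B$. If they are, the first shove raises the top one to $p+1$. A piece at $p$ is thereby pushed to $p+2$, and the second shove then sweeps it and all lower pieces into the home position of $B'$. If there was no piece at $p$, the third shove restores the home position of $B$. After all $B$ have been treated, the shove $(p,z_{\{p\}},z_{\{p\}}+5)$ handles the case of no lower pieces.

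At the end, the pieces are in the home position of $S$. For each $S$ in turn, raise the pieces of its home position to their targets, top piece first, by shoves with $v=p$. These shoves do nothing for any other starting set.

The vacancy requirement holds throughout, because the intervals are disjoint and no piece rests at $z_B$, $z_B+1$ or $z_B+6$ between shoves. ∎

### 5.2 Shafts

**Definition 8.** A *domino machine* has finitely many states. Each has a nonnegative integer *weight*, the number of dominoes held, and exactly one has weight 0. In each step the machine learns

- whether a domino has arrived from the tape;
- whether a spare domino has been delivered, and if so a *label* from a finite set;
- whether a *go* flag is raised, which it ignores in the state of weight 0.

It then changes state and may emit one domino. The transition function may be partial, and must conserve dominoes.

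The body has a flat top in row 0. A *shaft* is a hole of the following shape, drawn on the square grid with `#` for body monomers.

```
row  0       # . . # #     mouth
row -1       # . . . #     upper notch
             # . . # #
row -N       # . . . #     lower notch
             # . . # #
row -F       # . . # #     floor
row -F-1     # # . . #     hopper
             # # # # #
```

The following facts can be read from the picture.

- A domino in the shaft slides freely during vertical strokes.
- A stroke $\leftarrow$ puts a domino that is level with a notch into the notch. It then travels with the body until a stroke $\rightarrow$ frees it, and meanwhile pushes any dominoes that it meets in the shaft.
- A stroke $\nwarrow$ changes a domino's position relative to the shaft only if the domino is one row above an empty notch, or on the floor.
- A domino in the hopper stays there under all strokes except $\searrow$, which moves it to the floor.

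Dominoes lying on top of the body form the *tape*. We will construct a word $W$ of strokes, and call one execution of $W$ a *period*. Tape positions are measured relative to the body at the last upward stroke of each period.

**Lemma 9.** *For every domino machine there are a word $W$ that does not contain $\searrow$, and a shaft for each label, with the following properties.*

1. *In each period the tape advances one column to the right. A domino that arrives exactly above a mouth enters that shaft.*
2. *In each period every shaft performs one step of the machine. An emitted domino joins the tape ten columns to the right of the mouth, provided that place is free.*
3. *Suppose that, between two periods, no domino is in a notch or over a mouth. Then each of the sequences $\nwarrow\searrow$ and $\nwarrow\downarrow\downarrow\downarrow\searrow$ delivers the dominoes in the hoppers. The second also raises the go flag.*

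*Proof.* **Encoding.** Give the body a level $\lambda$ that rises by 1 with $\uparrow$, falls by 1 with $\downarrow$, and ignores other strokes. A domino in row $-d$ of a shaft has level $\lambda-d$. Each period starts with $\lambda=\Lambda_0$, a constant fixed below.

Encode the states by distinct subsets of the levels $-7,-13,-19,\dots$, with size equal to weight. Three extra strokes $\downarrow$ between periods raise these dominoes by three rows relative to the body, to levels among $-4,-10,\dots$. This encodes go. A domino arriving from the tape will have level $-1$.

Give each label its own level, congruent to $-1$ modulo 3 and below all levels used for states. Choose the depth $F$ of its shaft so that this level is $\Lambda_0-F$. A delivered domino then encodes the label.

The occupied levels form a subset of a fixed set $\Sigma$ as in Lemma 7, and they determine the transition. Let $r\ge2$ be the number of shoves given by that lemma, and put $h=5r+3$. As target take the encoding of the next state, lowered by $h$, together with level 10 if a domino is to be emitted. Choose $Z\ge10$ so that all levels used by the shoves lie in $[-Z,Z]$. Put

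$$N=2Z+5,\qquad H=N+Z+5,\qquad \Lambda=H+Z,\qquad \Lambda_0=\Lambda+h,\qquad X=20r+24 .$$

**The word.** Write $\uparrow[a]$ or $\downarrow[a]$ for a vertical run that ends with $\lambda=a$. For the $i$th shove $(p,v,q)$ let

$$S_i=\ \uparrow[H]\ \leftarrow^{10}\ \downarrow[N+p]\ \leftarrow^{5}\ \downarrow[N+v]\ \leftarrow^{5}\ \nwarrow^{5}\ \uparrow[N+q]\ \rightarrow^{5}.$$

Define

$$W=\ \downarrow[0]\ \rightarrow^{X}\quad S_1\cdots S_r\quad \uparrow[H]\ \leftarrow^{10}\ \downarrow[0]\ \leftarrow^{5}\ \nwarrow^{5}\quad \uparrow[\Lambda]\ \leftarrow^{5}.$$

The total displacement of $W$ is $(-1,2)$. Only its last two upward strokes take the body above its starting height.

**Correctness.** Those two strokes lift the tape by two rows. A domino exactly above a mouth is not lifted, and ends in row $-1$ of the shaft. The final $\leftarrow^5$ puts it in the upper notch. This proves (1).

The next period begins by carrying that domino to level $-1$ and freeing it. During $S_1\cdots S_r$ the floor stays below level $-Z$. At every non-vertical stroke in these blocks, the upper notch is at level $Z+4$ or higher. During $\leftarrow^{10}$ the lower notch is at the vacant level $Z+5$.

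In the rest of $S_i$, the lower notch takes the domino at level $p$, if there is one, carries it to $v$ and then to $q$, and frees it. If $p$ is vacant, then so are $v$ and $v+1$, and the notch stays empty. Thus $S_i$ performs the $i$th shove.

The second run $\downarrow[0]$ leaves a domino of level 10 outside the shaft and all others inside. None is level with a notch or one row above one. After $\leftarrow^5\nwarrow^5$, the outside domino is five rows above the surface and ten columns right of the mouth. The last upward run lifts it to the tape. During this run the floor stays below the remaining dominoes, because label levels are the lowest in $\Sigma$.

Renaming the final level $\Lambda$ as $\Lambda_0$ adds $h$ to every level and restores the encoding. This proves (2). Part (3) follows from the encoding and the facts about diagonal strokes. ∎

**Opening a mouth.** A shaft may be finished while $W$ is running. Its two mouth monomers are deleted last. A hole of width 1 admits no domino, and the second monomer is deleted by a rule that requires the site above it to be empty. So a mouth cannot open under a domino that is being lifted. Each domino either passes over the shaft or enters it exactly as in Lemma 9.

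## 6 Fast repetition of a sequence of strokes

Number the letters of $W$ from 0. The *phase* is the index of the next stroke to be made. We need motors that can fire only at a prescribed phase.

**Lemma 10.** *For each phase $\varphi$ there is a cavity of constant size, with a motor and a distinguished site called its cage, that has the following properties.*

1. *A bead in the cage stays there under every stroke except $\searrow$.*
2. *If the body makes the stroke $\searrow$ and then repeats $W$, the motor can fire on this bead exactly at phase $\varphi$. Its stroke is letter $\varphi$ of $W$.*
3. *A stroke $\nwarrow$ at phase 0 returns an unspent bead to the cage.*

*There is also such a cavity whose motor fires at phase 0 with stroke $\nwarrow$.*

*Proof.* Fix $j\in\{1,2\}$. From the opening runs $\uparrow[H]\leftarrow^{10}$ of $S_j$, omit the last two letters $\uparrow$ and the last letter $\leftarrow$. The rest of $W$ traces a closed polygon starting at the origin.

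This polygon is simple. It goes down the left side, along the bottom, up the right side, and then meanders left. A block $S_i$ starting in column $a$ has its vertical sides in columns $a,a-10,a-15,a-25$, and the next block starts in column $a-20$. By the length requirements on shoves, non-consecutive sides of the meander are at least 5 apart. After the omissions, all non-consecutive sides of the polygon are at least 3 apart.

The polygon is traversed anticlockwise. Its only right turns are $\downarrow\leftarrow$, $\leftarrow\nwarrow$, $\nwarrow\uparrow$ and $\uparrow\rightarrow$, each by $60^\circ$. Let $K$ be the set of grid points on or inside it. Each unit edge borders a grid triangle on its outer side. Because the sides are well separated and no right turn is by $120^\circ$, the third vertex of this triangle is not in $K$.

Near the origin, $K$ is the quadrant spanned by $\rightarrow$ and $\downarrow$. Add the point $(-1,1)$ as the cage. Its only neighbour in $K$ is the origin, and the grid points outside $K$ and the cage are connected.

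A free bead moves by $-v$ relative to the body during a stroke $v$. So we carve the *negative* of this shape, and describe bead positions by their negatives. Then (1) is immediate, and $\searrow$ takes a caged bead to the origin. Under $W$ the bead follows the polygon. The three omitted letters point out of $K$ at convex corners, so during them the wall pushes the bead and its relative position is unchanged. The bead is back at the origin at each phase 0, which gives (3).

Away from those two corners, the bead's position determines the phase. The exceptional phases for $j=1$ and for $j=2$ are disjoint, so choose $j$ for which $\varphi$ is not exceptional. Put the motor at the outer third vertex of the edge used at phase $\varphi$. This proves (2). For the last assertion put the motor at $(0,1)$, which is adjacent to both the origin and the cage. ∎

We call the stroke $\searrow$ a *release*. A stroke $\nwarrow$ at phase 0 *parks* the body.

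After a motor has deleted its spent bead, a signal through the wall creates a new bead in the cage. The cavity is then *loaded* again. By (1), a bead created at any moment is inert until the next release. Hence, between a release and the next parking, these motors can only produce a prefix of $WWW\cdots$.

A *station* is a vertical stack of $\mu_0$ cavities for phase 0 and $\mu_1$ cavities for each other phase. Its width $\ell\ge40$ does not depend on $\mu_0$ or $\mu_1$. There will be at most $n$ stations.

**Lemma 11.** *Given $\alpha>0$ and an integer $C_0$, one can choose $\mu_0,\mu_1$ as follows. If at least $\alpha n$ stations are fully loaded at a release, then with probability $1-e^{-\Omega(n)}$:*

1. *$C_0n$ periods are completed within time $|W|$, unless the body is parked sooner;*
2. *the total time spent outside phase 0 before parking is at most $|W|$.*

*Proof.* Take $\mu_0\ge8C_0/\alpha$ and $\mu_1\ge8\mu_0/\alpha$. At most $\mu_0n$ periods can begin, since each uses up a bead for phase 0.

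Fix $\varphi\ne0$. By a Chernoff bound, $4\mu_0n$ firings at this phase supply at least $\mu_0n$ strokes, except with probability $e^{-\Omega(n)}$. During these firings at least $4\mu_0n$ beads remain, so each firing occurs at rate at least $8\mu_0n$. The total time at phase $\varphi$ is therefore at most 1, with the same type of error bound. This proves (2).

The same argument bounds by 1 the time at phase 0 during the first $C_0n$ periods, which gives (1). ∎

## 7 Simulating a cellular automaton with missing shafts

We now specify the domino machine. Each shaft lies in a block of 20 columns, with its mouth in the third and fourth. Its *position* is the last column of the block. There is a *first* shaft at position 0 and a *last* at position $n+20$. The others lie in disjoint blocks of input columns. The label at position $b$ gives the input bits in columns $b-39,\dots,b$, and says whether the shaft is first or last.

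### 7.1 Idle and active shafts

An *idle* shaft stores delivered dominoes as spares, and remembers its label while it has any. It re-emits each tape domino after a fixed delay, in the place the domino would have reached had the mouth been closed. So idle shafts do not alter the tape.

The go flag will be raised at every 200th release. A shaft that then has at least 200 spares becomes *active*. It performs the task below, finishes with one or two spares, and becomes idle again. Consequently no shaft ever has 400 spares.

### 7.2 Messages

Fix a constant $G\ge40$, large enough for the alphabet below. A symbol is sent as two dominoes whose distance, between 2 and $G$, identifies it. Successive symbols start at least $2G$ apart. A *message* consists, in order, of

1. one or more pairs of brackets, where a pair whose symbols start $2G+k$ apart records the number $k$;
2. a list of *cells*;
3. some filler symbols;
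4. a terminator.

From the last bracket onwards the spacing is exactly $2G$. The *debt* of a message is the sum of its recorded numbers. It counts stars that have yet to be given to $A$.

Let $a(i,t)$ be the state of cell $i$ of $A$ at time $t$. This state depends only on the first $i+t$ input letters. The list of cells *represents* a prefix $z_1\cdots z_j$ if it consists of the pairs

$$\big(a(i,j-i),\ a(i,j-i-1)\big),\qquad i=j,j-1,\dots,1,$$

with a dummy value at time $-1$.

To *feed* a letter $z_{j+1}$ is to update this list to represent $z_1\cdots z_{j+1}$. The new value $a(i,j+1-i)$ is determined by three values:

- $a(i+1,j-i)$, which has just been computed;
- $a(i,j-i)$, which is in the current entry;
- $a(i-1,j-i)$, which is in the next entry, or is the boundary symbol.

So one letter can be fed in a single finite-state pass with one entry of lookahead. Composing such passes, up to 81 letters can be fed in one finite-state pass with 81 entries of lookahead.

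### 7.3 The task of an active shaft

Every active shaft starts sending an opening bracket in the first period after go. The first shaft sends a message with debt 0 and no cells.

Consider another active shaft, at position $b$. Let $a$ be the position of the nearest active shaft to its left. Its *stretch* is the set of input positions in $(a,b]$. The stretch is *short* if $b-a\le40$, and *long* otherwise. The shaft reads its first incoming domino in period $b-a-8$, so the arrival time tells it which case holds. It does the following.

1. It closes its own bracket pair, recording 0 if the stretch is short and $b-a$ if it is long. In the long case the closing bracket is sent a fixed time after the first arrival.
2. It forwards the incoming message with an initial delay of $200G$. Let $P$ be the debt of that message. If the stretch is short, the shaft lowers the debt by $\min(P,40)$ by sending closing brackets early.
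3. It updates the cells. For a long stretch it feeds nothing. For a short stretch with $P=0$ it feeds the input bits of the stretch. For a short stretch with $P>0$ it feeds one star for each position of the stretch, and $\min(P,40)$ further stars.
4. Before the terminator, it adds fillers until only one or two spares will remain. The first shaft does this too.

If the last shaft has a short stretch and no debt remains, it also feeds $\dashv$ and remembers the output of $A$. Otherwise it remembers "?". After sending its terminator it enters a *finished* state showing this result. It leaves that state at the next delivery.

This is a domino machine. It needs to know $P$ only up to 40. The delay in step 2 falls by at most 40, so it covers the lookahead in step 3. Insertions increase the delay by a bounded amount. The new brackets and cells use at most $2(2+81)=166$ spares, so an active shaft always holds a domino and can keep its state.

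**Lemma 12.** *Suppose all shafts are idle, with no message in transit, when go is raised. If the first and last shafts become active, the last finishes within $C_0n$ periods, for a constant $C_0$. Whenever the last shaft finishes:*

1. *all other shafts are idle and no message is in transit;*
2. *its result is "?" or the output of $A$ on $x$ with some bits erased;*
3. *a bit is erased only if its stretch is long, or its stretch's shaft received a positive debt.*

*Proof.* By induction, the message sent from position $b\le n$ represents a partly erased prefix of $x$ of length $b-P'$, where $P'$ is its debt. In particular, real bits are fed only when the debt is zero, and so they go into their correct positions. This gives (2) and (3).

A terminator can originate only at the first shaft. It is the last symbol that every shaft forwards, which gives (1). Each shaft lengthens the message by $b-a+O(1)$, which gives the bound on the number of periods. ∎

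## 8 Building the machinery without synchronization

### 8.1 Construction details

Each input monomer grows a column of fixed depth below itself. Every new monomer records its row and its column's bit, and is created only once. Adjacent monomers of this slab bond rigidly. The upper rows are set aside for shafts and the lower rows for stations. The bottom row stays solid. The two ends of the line add blocks for the first and last shafts.

On two separate tracks, input columns are reserved in intervals of length 20 for shafts and of length $\ell$ for stations. A free column may start a claim. An unfinished claim may extend to the next column if that is free, or may give up its last column. A claim of full length is permanent.

In each reserved interval, a head waits until the corresponding rectangle is present and fully bonded. It reads the nearby input bits that it needs, and carves the device. The uncarved part of the rectangle is connected and contains its whole border apart from a mouth. So the body stays rigidly connected.

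Once a mouth is open, its hopper refills whenever it is empty. The new domino is built bonded to the wall, and this bond is removed last. We then call the shaft *loaded*. None of these steps uses movement.

### 8.2 Which bits are erased

Divide the input into *regions* of 40 consecutive positions, the last possibly shorter. The *neighbourhood* of a region consists of the columns within distance $3\ell$ of it. A region is *ready* if, within its neighbourhood,

- every 20 consecutive input columns meet the block of a loaded shaft;
- every $\ell$ consecutive input columns meet a fully loaded station;
- the first and last shafts, if they lie there, are loaded.

A ready region stays ready until the next release. We say that one random set is *dominated* by another if they can be coupled so that the first is contained in the second.

**Lemma 13.** *There is $\gamma>0$ with the following property. Suppose the body stays parked for time $s$, with no domino over a mouth. Whatever the earlier history, the set of regions that are not ready is dominated by a $\min(1,\gamma^{-1}e^{-\gamma s})$-random set of regions.*

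*Proof.* From any such configuration, a given region can be made ready by a bounded sequence of construction steps within bounded distance. One finishes the nearby slab, withdraws unfinished claims, makes new claims until none fits, and then carves and loads the devices.

Attach an independent rate-1 Poisson clock to each construction step at each pair of sites. With probability bounded below, the nearby clocks ring in exactly the required order during a given unit of time, and no other nearby construction clock rings. Given the past, these events are independent for regions that are far enough apart.

Colour the regions with a constant number of colours so that regions of the same colour are that far apart. Assign successive unit time intervals to the colours in rotation. Discard successes at random so that every trial has the same conditional probability of success. The trials are then independent, and each region has $\Omega(s)-O(1)$ of them. ∎

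Consider 200 consecutive releases, the last of which raises go. Call a region *good* if it is ready at all of them, and *bad* otherwise.

**Lemma 14.** *Suppose the bad regions are dominated by an $\eta$-random set, where $p=2(4\eta)^{1/80}<1$. Then there is a set $E$ of positions, dominated by a $p$-random set, with the following property. If the last shaft finishes and $n\notin E$, its result is the output of $A$ on $x$ with a subset of $E$ erased.*

*Proof.* **Debt is bounded by a random walk.** Near a good region, consecutive shaft blocks are separated by fewer than 20 columns. These shafts receive all 200 deliveries and become active. So every position of a good region lies in a short stretch, and a good region of full length contains the position of an active shaft.

Put $c_0=0$. Let $c_i=c_{i-1}+1$ if region $i$ is bad, and $c_i=\max(c_{i-1}-1,0)$ if it is good.

At the end of a full region, take the debt sent by the latest active shaft and add the number of subsequent positions so far that lie in a long stretch. A bad region increases this quantity by at most 40. A good region decreases it by 40, or to zero. It is therefore at most $40c_i$.

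Let $E$ be the union of the regions $i$ with $c_{i-1}>0$ or $c_i>0$. By Lemma 12, no position outside $E$ is erased. If $n\notin E$, the last stretch is short and no debt remains.

**Domination.** The set $E$ grows with the set of bad regions. So we may assume that regions are bad independently with probability $\eta$, and continue them indefinitely to the right.

Then $E$ is the union of the excursions of the walk $(c_i)$ from zero. An excursion that has begun has length $2j$ with probability

$$\mathrm{Cat}_{j-1}\,\eta^{j-1}(1-\eta)^j,$$

where $\mathrm{Cat}$ denotes the Catalan numbers. Successive terms have ratio at most $4\eta$. So an excursion of length at least $2j$ has length at least $2j+2$ with conditional probability at most $4\eta$.

Cut each excursion into pairs of consecutive regions, and let $D$ be the set of first members of these pairs. Given $D\cap\{1,\dots,i-1\}$, the probability that $i\in D$ is at most $4\eta$. Indeed, this event either continues an excursion by another pair or starts a new one. Hence $D$ is dominated by a $4\eta$-random set $D'$.

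We can generate $D'$ from two independent $(4\eta)^{1/80}$-random sets of positions. Put an even $i$ in $D'$ when the first set contains all 80 positions of regions $i$ and $i+1$. Use the second set in the same way for odd $i$. Then $E$ lies in the union of the two sets, whose density is at most $p$. ∎

## 9 Deciding languages

### 9.1 Proof of Theorem 1

To the right of the last shaft, the line builds a work zone of constant width, followed by a solid margin of width $2X$. The work zone may grow downwards. It holds two heads.

One head runs an ordinary Turing machine that fetches the input along the bottom row and simulates $A$ on it, without movement. This guarantees an eventual answer. It also proves the theorem for any bounded range of $n$.

The other head is the *leader*. It starts once the last shaft and the margin are complete. The body is regarded as parked at the outset.

#### 9.1.1 The leader's algorithm

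Let $m$ be a large constant. The leader works in rounds $k=0,1,2,\dots$, each made of 200 *cycles*. To *wait* in round $k$, it runs a binary counter for between $m2^k$ and $O(m2^k)$ consecutive rule applications. The $i$th cycle overall has four steps.

1. Ensure that the last shaft is loaded. Prepare $i+m$ loaded parking cavities, as in the last sentence of Lemma 10, with their motors disabled. Wait.
2. If this is the last cycle of the round, make three strokes $\downarrow$. Then make the release stroke.
3. Wait. Then enable the parking motors one at a time, letting each fire, until one parks the body.
4. Inspect the last shaft. In the last cycle of a round it should be finished, and a result other than "?" is announced as the answer. In other cycles its state should record one more spare.

The leader stops for good if all its parking motors fail, or if the inspection does not find the expected state.

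The leader can tell whether a firing has produced a stroke. It keeps a bead in a cavity from Lemma 10 that has no motor. That cage is occupied exactly when the body is parked.

In step 2 no other motor can fire before the release. The leader makes each stroke with a bead in a two-site cavity, retrying until it succeeds. It detects a successful $\downarrow$ with a fresh bead in a vertical two-site cavity. So it makes exactly the strokes listed.

#### 9.1.2 Correctness

Call a domino *waste* once the last shaft has put it on the tape. We first check that waste does not interfere while the leader continues.

No stroke of $W$ moves waste to the left. Waste is never beside a left-facing wall, so strokes $\leftarrow$ do not push it. Each run $\nwarrow^5$ follows an upward run that took place further right and reached at least as high, with no stroke $\rightarrow$ in between. That upward run lifted any waste above the surface out of reach.

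Parking moves waste left by at most one column. Every cycle that passes inspection contains a period, and so moves the body left by at least one column. Hence the tape position of waste never decreases, and it stays to the right of the last mouth.

Waste can fall below the height of the tape only after passing the end of the margin. The body moves back by at most $X$ columns within a period, and the margin has width $2X$. So such waste never reaches the work zone, a shaft or a message.

Now we argue by induction on cycles. At the start of each cycle, every unspent bead in a station is caged, every shaft is idle or finished, and no message is in transit. By Lemma 10, the strokes after release form a prefix of $WWW\cdots$, and parking happens between periods. Devices completed in the meantime do no harm: new beads and dominoes stay in their cages and hoppers, and a newly opened shaft is idle.

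Thus Lemmas 9 and 12 apply. A successful inspection shows that at least one period has passed. After go, it also shows that the last shaft has finished. In either case the induction hypothesis is restored.

Every verdict announced is therefore a verdict of $A$ on a partly erased copy of $x$. It is correct on every trajectory.

#### 9.1.3 Time and states analysis

Let $k^*$ be the least $k$ with $2^k\ge\tau_A(x)$. Since $\tau_A(x)\le\log_22n$, there are $O(\log\log n)$ cycles up to the end of round $k^*$.

If half the regions are ready, then at least $\alpha n$ stations are fully loaded, where $\alpha>0$ depends only on $\ell$. Choose the stations by Lemma 11, using this $\alpha$ and the constant $C_0$ of Lemma 12. The constant $\gamma$ of Lemma 13 is then fixed, and we choose $m$ last.

In cycle $i$, belonging to round $k$, we exclude the following events.

| Event | Probability at most |
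|---|---|
| A wait lasts less than $m2^k/2$ | $e^{-\Omega(m2^k)}$ |
| The first region is not ready at release | $e^{-\Omega(m2^k)}$ |
| Fewer than half the regions are ready | $e^{-\Omega(n)}$ |
| A conclusion of Lemma 11 fails | $e^{-\Omega(n)}$ |
| All parking motors fail | $2^{-i-m}$ |

The first bound is a Chernoff bound for a sum of exponential variables. The next two follow from Lemma 13 once the first event is excluded. For large $m$ and then large $n$, the total over all these cycles is at most $\delta/4$.

Take $m\ge2|W|$. Outside the excluded events, each cycle completes $C_0n$ periods before parking, and the first and last shafts are active in every round. So every inspection succeeds.

Put $j=\lceil4/\delta\rceil$. Apply Lemma 13 to each cycle of round $k^*$, and then apply Lemma 14. For large $m$, the set $E$ in that round is dominated by a $p$-random set with

$$p\le e^{-\Omega(m2^{k^*})}\le\varepsilon_A(x)/j .$$

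The union of $j$ independent $p$-random sets is $A$-harmless with probability at least $1/2$, and in that case each of them is $A$-harmless. So $E$ is $A$-harmless with probability at least $2^{-1/j}\ge1-\delta/4$. Also $\Pr[n\in E]\le\delta/4$. Outside events of total probability $3\delta/4$, the leader therefore announces a verdict by the end of round $k^*$.

Through that round the leader needs $O(2^{k^*})$ rule applications in expectation, including reloading and retries. Each occurs at rate at least 1 while enabled. The only additional delay is that a parking motor must wait for phase 0. By Lemma 11 this costs at most $|W|$ per cycle. Markov's inequality now bounds the total time by $O(2^{k^*})=O(\tau_A(x))$, except with a further probability $\delta/4$.

The machine, the word $W$ and all devices are fixed once $A$ is given. The leader stores $i$ and $k$ in its work zone. So the rule set is finite and depends only on $A$ and $\delta$. ∎

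### 9.2 Proof of Corollary 3

A real-time cellular automaton can simulate a real-time iterative array, that is, an array whose first cell reads one input letter per step. It shifts the input left on one track and runs the array on another. Iterative arrays can operate stacks and binary counters in real time; see [11] for such programming techniques.

**(1)** Fischer [5] showed that a real-time iterative array can recognise prime lengths. This certifier ignores the letters, so $\tau_A=1$.

**(2)** Run the subset construction on a finite automaton for $L$, allowing a star to stand for either bit. Give a verdict if the resulting states are all accepting or all rejecting. This certifier is complete.

**(3)** Two counters evaluate majority with all stars set to 0 and with all stars set to 1. Giving a verdict when they agree yields a complete certifier. A set stops being harmless when it contains $\Theta(g)$ occurrences of the winning bit, of which there are between $n/2$ and $n$. Hence $\varepsilon_L(x)=\Theta(g/n)$.

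**(4)** The sensitivity $s_n$ is the largest number of single-bit changes that alter the answer on one input of length $n$. On such an input a harmless set avoids all $s_n$ of these positions. So $(1-\varepsilon_L(x))^{s_n}\ge1/2$, which gives $\tau_L(x)\ge\log_2s_n$ when $s_n\ge1$.

Conversely, Nisan [10] proved that certificate complexity is at most the product of sensitivity and block sensitivity. Huang [6] proved that block sensitivity is $O(s_n^4)$. So on every input some $O(s_n^5)$ bits determine the answer. Any set avoiding them is harmless, so $\tau_L(x)=O(\log(2+s_n))$.

**(5)** Simon [12] proved that a Boolean function depending on all $n$ variables has sensitivity $\Omega(\log n)$. The lower bound follows from the first half of the argument for (4), which needs no certifier.

For the upper bound use a version of the address function. Let $L$ consist of the words $1^j0\,a\,y$ with $|a|=j$ and $|y|=2^j$, such that the bit of $y$ with binary address $a$ is 1. It depends on every bit when $n=2j+1+2^j$.

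The certifier counts the number $j$ of leading unerased ones, and rejects if $n<2j+1+2^j$. This is correct for every completion. Otherwise it abstains if any of the first $2j+1$ letters is a star. If none is, it uses binary down-counters to check the length and locate the addressed bit. It rejects a wrong length, and otherwise reports that bit or abstains if it is erased.

On every input, some $O(\log n)$ positions force a verdict when they are unerased. So $\tau_A(x)=O(\log\log n)$. ∎
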